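# TESTS ON WHETHER A DYNAMIC RANKING PROPERTY EVER HOLDS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Existing tests in the dynamic Bradley-Terry model certify a ranking property at every time point, and they need a lead of nonparametric size. We determine how much can be saved by claiming less. With $N$ comparisons per item and $\beta$-smooth scores, we study the smallest permanent lead that allows one to certify that the property held at least once. We classify all properties involving a fixed number of competitors. A parity of $d$ comparisons needs a lead of order $N^{-\beta/(2\beta+1-1/d)}$. Every other property, including being first among three items, needs $N^{-\beta/(2\beta+1)}\exp\{-\Theta(\sqrt{\log N})\}$. The parametric rate is therefore available only for a single comparison, yet every property can be certified below the pointwise estimation error. For top-$K$ membership among many competitors, we obtain exact orders for certifying that it held once, or for a given share of the time. These show when supremum statistics lose a diverging factor and when they do not.

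*Key words and phrases:* Bradley-Terry model, Dynamic ranking property, Minimax test, Moment matching, Threshold degree.

## 1. Introduction

The Bradley-Terry (BT) model (Bradley and Terry, 1952) turns pairwise comparisons into a ranking. Its time-varying version has been studied for score estimation (Bong et al., 2020; Karlé and Tyagi, 2023; Tian et al., 2024) and for structural changes (Li et al., 2022; Lu et al., 2025). Inference on static ranks was developed by Liu et al. (2023), Mogstad et al. (2024) and Fan et al. (2024).

Lu et al. (in press) gave the first general test of a dynamic ranking property. It certifies that the property holds throughout a period by bounding all score errors at all times. They attribute its conservativeness to the supremum statistic and propose a signed variant. This raises a basic question: how much of the cost comes from the method, how much from the demand that the property hold at all times, and how much from the dynamics themselves?

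We answer it by pairing the weakest conclusion with the strongest evidence. Suppose that a team leads two rivals by at least $\Delta$ for a whole season and plays $N$ games. Once $\Delta\gg N^{-1/2}$, pooled results show that it was ahead of each rival at some time. We prove that showing it was ever ahead of both *at the same time* requires

$$
\Delta=N^{-\beta/(2\beta+1)}\exp\{-\Theta(\sqrt{\log N})\},
$$

where $\beta$ is the smoothness of the scores. Such a lead also suffices. The same rate holds for every property of finitely many comparisons except parities, whose rates we determine exactly.

Table 1 summarizes the results for top-$K$ membership against $n$ competitors, with $a=(\log N/N)^{\beta/(2\beta+1)}$. The first row follows from standard arguments. To our knowledge the other two are new.

**Table 1:** The lead that is necessary and sufficient for each claim.

| The item was in the top $K$ | $n\ge2$ fixed | $(\log N)^7\le n\le N^{O(1)}$ |
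|---|---|---|
| at all times | $a$ | $a$ |
| for a given share of the time | $N^{-\beta/(2\beta+1)+o(1)}$ | $(\log n/N)^{\beta/(2\beta+1)}$ |
| at least once | $a\exp\{-\Theta(\sqrt{\log N})\}$ | $a(\log n/\log N)^2$, for fixed $K$ |

Our arguments draw on two literatures. In statistics, polynomial approximation and moment matching were used for nonsmooth functionals by Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020). Juditsky and Nemirovski (2002) studied the related problem of testing the sign of one function. Multiscale truncation of products appears in Kerkyacharian and Picard (1996).

In complexity theory, Minsky and Papert (1969) showed that an intersection of two halfspaces is not the sign of a polynomial of bounded degree. Beigel et al. (1995) obtained a logarithmic degree from the rational functions of Newman (1964), and Sherstov (2013) proved this optimal for two majorities. We use their upper-bound construction, and our Lemma 4 is a dual form of the lower-bound phenomenon.

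The main new difficulty is that both hypotheses constrain smooth paths at *every* time. The usual independent bumps return to a common baseline, which cannot satisfy both hypotheses. We instead construct smooth paths along which two rivals take turns being ahead, while their low-order moments match those of paths along which neither ever is.

Section 2 specifies the model, Section 3 states the rates, and Section 4 constructs the tests. Section 5 concludes. All proofs are in the supplementary material that follows.

## 2. Dynamic BT Model

Item $0$ is the item of interest, and items $1,\dots,n$ are its competitors. Item $j$ has log-score $\theta_j(t)$ for $t\in[0,1]$. At time $t$, item $j$ beats item $i$ with probability $e^{\theta_j(t)}/(e^{\theta_i(t)}+e^{\theta_j(t)})$. Outcomes are independent given the schedule.

With $p=\lceil\beta\rceil-1$, let $\|f\|_\beta$ be the sum of the supremum norms of $f,\dots,f^{(p)}$ and the $(\beta-p)$-Hölder seminorm of $f^{(p)}$.

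**Assumption (A)**

(A1). $\|\theta_j\|_\beta\le L$ for all $j$, where $\beta>1/4$ and $L>0$ are known.

(A2). The pairs are compared at the points of independent Poisson processes of rate $N/n$.

(A3). $n\le N^\omega$ for a constant $\omega$.

These assumptions hold throughout. Each item has $N$ comparisons on average, and most pairs may never meet. We write

$$
h=(\log N/N)^{1/(2\beta+1)},\qquad a=h^\beta,\qquad\text{so that } Nha^2=\log N .
$$

All statements are for large $N$. Positive constants $c,C$ depend only on the parameters held fixed.

## 3. Optimal Separation for Dynamic Ranking Properties

### 3.1 Hypotheses

Let $x_j(t)=\theta_0(t)-\theta_j(t)$. As in Liu et al. (2023), a ranking property of item $0$ depends on which competitors are below it. It is thus a nonconstant function $\varphi:\{-1,1\}^n\to\{0,1\}$ of the signs of the $x_j$. The property *holds* if its value is $1$ however ties are broken. Its failure set and its margin are

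$$
F=\bigcup_{\varphi(\varepsilon)=0}\{x:\varepsilon_jx_j\ge0\text{ for all }j\},\qquad
\operatorname{mar}(x)=\min_{\varphi(\varepsilon)=0}\max_j(-\varepsilon_jx_j)_+ .
$$

The margin is the $\ell_\infty$ distance to $F$. For the top-$K$ property, $1\le K\le n$, it is the positive part of the lead over the $K$th best competitor.

For $0\le q_0<q_1\le1$, with $|\cdot|$ denoting Lebesgue measure, consider

$$
H_0:\ |\{t:x(t)\notin F\}|\le q_0;\qquad H_1:\ |\{t:\operatorname{mar}(x(t))\ge\Delta\}|\ge q_1 .
$$

Fix $\alpha\in(0,1)$. Let $\Delta^*(q_0,q_1)$ be the infimum of those $\Delta$ for which some test has worst-case type I and type II errors summing to at most $\alpha$. By continuity, the choice $(q_0,q_1)=(0,1)$ tests "never" against "always, with margin $\Delta$".

Define $\Delta^*_{\rm all}$ in the same way for $q_1=1$ and the null hypothesis of Lu et al. (in press), namely that the property fails at some time. Since the choice $(0,1)$ makes both hypotheses smallest,

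$$
\Delta^*(0,1)\le\min\{\Delta^*(q_0,q_1),\Delta^*_{\rm all}\}. \tag{3.1}
$$

**Proposition 1.** *For every property, $\Delta^*_{\rm all}\asymp a$ and $\Delta^*(q_0,q_1)\le Ca$. A simultaneous confidence band attains these upper bounds.*

### 3.2 Properties Involving a Fixed Number of Competitors

Call $\varphi$ a *parity of order $d$* if it prescribes the sign of a product of $d$ distinct coordinates. Order one means being above, or below, a given competitor. Lying between two given competitors has order two. Top-$K$ membership is not a parity when $n\ge2$.

**Theorem 1.** *Let $\varphi$ depend on exactly $d$ coordinates, where $d$ is fixed.*

*(i) If $\varphi$ is a parity, then $\Delta^*(0,1)\asymp N^{-\beta/(2\beta+1-1/d)}$.*

*(ii) If $\varphi$ is not a parity, then*

$$
N^{-\beta/(2\beta+1)}e^{-C\sqrt{\log N}}\ \le\ \Delta^*(0,1)\ \le\ N^{-\beta/(2\beta+1)}e^{-c\sqrt{\log N}} .
$$

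**Remark 1.** By (3.1) and Proposition 1, a non-parity has $\Delta^*(q_0,q_1)=N^{-\beta/(2\beta+1)+o(1)}$ for all $q_0<q_1$. Neither a different statistic nor a weaker claim about duration can improve the power of $N$.

**Remark 2.** The rate in (ii) is smaller than the pointwise estimation rate by more than any power of $\log N$. At such a lead, no test has nontrivial worst-case power to certify the property at a prespecified time (Section S3.1). One can nevertheless certify that it held at some time.

**Remark 3.** For even $d$, the rate in (i) is also the rate for estimating the $L_d$ norm of a regression function (Lepski et al., 1999).

### 3.3 Top-K Membership among Many Competitors

**Theorem 2.** *Let $\varphi$ be the top-$K$ property and let $n\ge(\log N)^7$.*

*(i) For fixed $0<q_0<q_1<1$, we have $\Delta^*(q_0,q_1)\asymp(\log n/N)^{\beta/(2\beta+1)}$, uniformly in $K$.*

*(ii) Uniformly in $K$, we have $\Delta^*(0,1)\ge c\,a(\log n/\log N)^2$. For fixed $K$, also $\Delta^*(0,1)\le C\,a(\log n/\log N)^2$.*

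**Remark 4.** If $\log n=o(\log N)$, these rates are smaller than the width $a$ of a simultaneous band by a diverging factor. If $n$ is a positive power of $N$, then (3.1) gives $\Delta^*(q_0,q_1)\asymp a$ for all $K$ and all $q_0<q_1$. In that regime, certifying one instant is as hard as certifying the whole period. Any refinement of the band can then improve the worst-case separation only by a constant factor.

**Remark 5.** The lower bounds are proved conditionally on the schedule. They only require $O(Nw)$ comparisons per item in intervals of the lengths $w$ used in Section S3. They therefore also apply to an Erdős-Rényi design with $np\ge C\log n$ and $M$ independent uniform times per edge, with $N=npM$.

## 4. Polynomial Tests

### 4.1 Localized Score Differences

In each comparison, give the winner $+1$, the loser $-1$ and all other items $0$. The $j$th *mark* of the comparison is the value of item $0$ minus that of item $j$. Let $Y_j(g)$ be $N^{-1}$ times the sum, over all comparisons, of the $j$th mark multiplied by $g(\text{time})$. Campbell's formula gives

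$$
EY_j(g)=\int gy_j,\qquad \operatorname{Var}Y_j(g)\le\frac{4\|g\|_2^2}{N}, \tag{4.1}
$$

where

$$
y_j=\frac1n\sum_{i=0}^n\Big\{\tanh\frac{\theta_0-\theta_i}2-\tanh\frac{\theta_j-\theta_i}2\Big\}.
$$

By (A1), $y_j$ has the sign of $x_j$, with $|y_j|\ge c|x_j|$ and $\|y_j\|_\beta\le C$.

For $w\le1/2$, let $G_w(t,s)$ be a kernel on $[0,1]^2$ that is bounded by $C/w$, vanishes for $|t-s|>w$, and reproduces polynomials of degree $\lceil\beta\rceil-1$. One-sided kernels pointing away from the nearer endpoint will do. The bias is at most $Cw^\beta$, and Bernstein's inequality gives

$$
P\{|Y_j(G_w(t,\cdot))-y_j(t)|>Cw^\beta+z\}\le2e^{-cNwz^2},\qquad 0<z\le1. \tag{4.2}
$$

Assign each comparison to a pilot sample with probability $1/2$, and otherwise to one of $k$ further subsamples at random. These are independent Poisson samples. In each, $Y_j$ is normalized by the corresponding rate.

Let $\tilde y_j(t)$ be the pilot estimate with bandwidth $h$, evaluated at the nearest point of a grid of mesh $1/N$. By (4.2), (A3) and a union bound, the event

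$$
\mathcal G=\{\max_j\|\tilde y_j-y_j\|_\infty\le C_0a\}
$$

has probability $1-o(1)$, uniformly, for a large constant $C_0$. Define

$$
u_j(t)=\begin{cases}\operatorname{sign}\tilde y_j(t)&\text{if }|\tilde y_j(t)|\ge2C_0a,\\ y_j(t)/(3C_0a)&\text{otherwise.}\end{cases}
$$

On $\mathcal G$, the vector $u(t)$ lies in $[-1,1]^n$, has the signs of $x(t)$, and satisfies $|u_j|\ge\min(1,c|x_j|/a)$. Hence, for $0<\gamma\le1$,

$$
x(t)\in F\Rightarrow u(t)\in F,\qquad \operatorname{mar}(x(t))\ge C\gamma a\Rightarrow\operatorname{mar}(u(t))\ge\gamma. \tag{4.3}
$$

### 4.2 The Test Statistic

Put $G^{(0)}=G_h$ and $G^{(l)}=G_{2^{-l}h}-G_{2^{1-l}h}$ for $l\ge1$. Where $|\tilde y_j(t)|<2C_0a$, define

$$
u_{j,l}(t)=\frac1{3C_0a}\int G^{(l)}(t,s)y_j(s)\,ds,
$$

and let $\hat u^{(r)}_{j,l}(t)$ be its unbiased estimate from subsample $r$. Elsewhere, set $u_{j,0}=\hat u^{(r)}_{j,0}=u_j$ and set all higher levels to zero.

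For a monomial $u_{j_1}\cdots u_{j_m}$ with $1\le m\le k$, and nonnegative integer levels $l=(l_1,\dots,l_m)$, let

$$
Z_l=\int_0^1\prod_{r=1}^m\hat u^{(r)}_{j_r,l_r}(t)\,dt,\qquad |l|=\sum_rl_r,\qquad v=\frac k{\log N}.
$$

**Lemma 1.** *Conditionally on a pilot sample in $\mathcal G$, we have $\sum_lEZ_l=\int\prod_ru_{j_r}$ and*

$$
|EZ_l|\le C^m2^{-\beta|l|},\qquad
\operatorname{Var}Z_l\le C^mvh\prod_{r\ne r_0}\big(2^{-2\beta l_r}+v2^{l_r}\big),
$$

*where $r_0$ indexes a largest level. The constant does not depend on $k$ or $m$.*

For a polynomial $P$ of degree $k$, let $\|P\|$ be the sum of the absolute values of its coefficients. Form $T_P$ by replacing each nonconstant monomial with $\sum_{|l|\le J}Z_l$, where $J=\lfloor\frac14\log_2(1/h)\rfloor$. We reject "never" if $T_P>1/2$.

**Proposition 2.** *There is $c_1>0$ with the following property. Let $0<\gamma\le1$, $\deg P\le c_1\log N$ and $\|P\|\le N^{c_1}$. Suppose that, on $[-1,1]^n$,*

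$$
P(u)\le0\ \text{ if }u\in F,\qquad P(u)\ge1\ \text{ if }\operatorname{mar}(u)\ge\gamma.
$$

*Then both errors of the test tend to zero for $(q_0,q_1)=(0,1)$ and $\Delta\ge C\gamma a$.*

The polynomial only needs the correct sign, and does not have to approximate the indicator of the property. This freedom produces the factor $e^{-c\sqrt{\log N}}$.

## 5. Conclusion

We have classified ranking properties of a fixed number of comparisons by the lead needed to certify that they ever hold. Apart from parities, the nonparametric power of $N$ is forced by the dynamics, however weak the claim about duration. A gain over simultaneous bands remains possible, and for top-$K$ membership it disappears when the number of competitors is a power of $N$.

We have not matched the constants in the exponent of Theorem 1(ii). The exact rates for diverging $n<(\log N)^7$ remain open, as does Theorem 2(ii) for growing $K$ when $\log n=o(\log N)$. Our upper bounds use the Poisson design and known smoothness, and we make no claim about finite-sample performance.

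## Supplementary Materials

### S1. Proofs for Section 4

**Proof of Lemma 1.** The kernel bias bound gives $|u_{j,l}|\le C2^{-\beta l}$ and $\sum_lu_{j,l}=u_j$. The claims about the means follow from independence of the subsamples.

Let $\xi_r=\hat u^{(r)}_{j_r,l_r}-u_{j_r,l_r}$. The kernels $G^{(l)}$ have uniformly bounded $L_1$ norms in each variable, so they define uniformly bounded operators on $L_2$. By (4.1) and $Nha^2=\log N$,

$$
E\xi_r(t)^2\le Cv2^{l_r},\qquad E\Big(\int g\xi_r\Big)^2\le Cvh\|g\|_2^2. \tag{S.1}
$$

Now $Z_l-EZ_l$ is the sum, over nonempty $S\subset\{1,\dots,m\}$, of the terms $\int\prod_{r\in S}\xi_r\prod_{r\notin S}u_{j_r,l_r}$. Pick $r_1\in S$, taking $r_1=r_0$ if possible. Condition on the other subsamples and apply the second bound in (S.1), then the first. The second moment of the term is at most

$$
C^mvh\prod_{r\in S\setminus\{r_1\}}v2^{l_r}\prod_{r\notin S}2^{-2\beta l_r}.
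$$

If $r_0\notin S$, use $2^{-2\beta l_{r_0}}\le2^{-2\beta l_{r_1}}$. Each term then obeys the stated bound, and there are fewer than $2^m$ terms. ∎

**Proof of Proposition 2.** Take $c_1\le1$, so that $v\le1$, and condition on a pilot sample in $\mathcal G$. For each monomial, Lemma 1 bounds the bias by

$$
C^k\sum_{|l|>J}2^{-\beta|l|}\le C^k2^{-\beta J/2}\sum_l2^{-\beta|l|/2}\le (C')^kh^{\beta/8}.
$$

It bounds the standard deviation by

$$
C^kh^{1/2}\sum_{|l|\le J}2^{|l|/2}\le C^kh^{1/2}2^J\sum_l2^{-|l|/2}\le(C')^kh^{1/4}.
$$

The root mean square of $T_P-\int P(u(t))\,dt$ is therefore at most $\|P\|(C')^k(h^{\beta/8}+h^{1/4})$. This tends to zero when $c_1$ is small. By (4.3), the integral is at most $0$ under $H_0$ and at least $1$ under $H_1$. ∎

### S2. Upper Bounds

#### S2.1 Proposition 1 and Theorem 2(i)

The margin is 1-Lipschitz in $\ell_\infty$. On $\mathcal G$, the property therefore holds throughout the set $\{t:\operatorname{mar}(\tilde y(t))>C_0a\}$. This set also contains every $t$ with $\operatorname{mar}(x(t))\ge Ca$. Reject if its measure exceeds $q_0$ or, for $\Delta^*_{\rm all}$, if it equals $[0,1]$. This proves the upper bounds in Proposition 1.

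For Theorem 2(i), use estimates $\hat y$ with bandwidth $w=(\log n/N)^{1/(2\beta+1)}$. By (4.2), at each fixed $t$ we have $\max_j|\hat y_j(t)-y_j(t)|\le Cw^\beta$ with probability at least $1-1/n$. The set of exceptional times thus has expected measure at most $1/n$. Reject if

$$
|\{t:\operatorname{mar}(\hat y(t))>Cw^\beta\}|>(q_0+q_1)/2.
$$

By Markov's inequality, both errors tend to zero when $\Delta\ge C'w^\beta$. ∎

#### S2.2 Theorem 1(ii)

Regard $\varphi$ as a function of its $d$ relevant coordinates. For an integer $m\ge1$, put $\gamma=2^{1-m}$ and $g(s)=\prod_{i=0}^m(1+2^is)$.

For $s\in[2^{-m},2]$, every ratio $|1-2^is|/(1+2^is)$ is at most $1$, and one of them is at most $1/3$. Thus $|g(-s)|\le g(s)/3$. With $s=u+2^{-m}$, define

$$
q(u)=g(s)^{2d}+g(-s)^{2d}\ge1,\qquad \rho(u)=g(s)^{2d}/q(u)\in[0,1].
$$

Then $\rho\ge1-9^{-d}$ on $[0,1]$ and $\rho\le9^{-d}$ on $[-1,-\gamma]$. Consequently,

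$$
\Phi(u)=\sum_{\varphi(\varepsilon)=0}\ \prod_{j=1}^d\rho(\varepsilon_ju_j)
$$

is at least $3/4$ on $F\cap[-1,1]^d$. It is at most $(2/9)^d\le1/4$ at points of the cube with margin at least $\gamma$. The polynomial

$$
P(u)=\{2-4\Phi(u)\}\prod_{j=1}^dq(u_j)q(-u_j)
$$

therefore has the signs required in Proposition 2. Its degree is at most $Cm$, and $\|P\|\le e^{Cm^2}$ because the norm is submultiplicative.

Take $m=\lfloor c\sqrt{\log N}\rfloor$ with $c$ small. Then $\Delta^*(0,1)\le Ca2^{-m}$. The logarithmic factor in $a$ is absorbed by reducing the constant in the exponent. ∎

#### S2.3 Theorem 1(i)

For $d=1$, threshold $\pm Y_1(1)$ and use (4.1).

Let $d\ge2$. By (4.3), with the appropriate sign, $\pm\int u_1\cdots u_d$ is at most $0$ under $H_0$. It is at least $\gamma^d$ under $H_1$ when $\Delta\ge C\gamma a$. Set

$$
w=N^{-1/(2\beta+1-1/d)},\qquad J=\log_2(h/w)\asymp\log N,\qquad\gamma_0=2^{-\beta J}=w^\beta/a.
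$$

It suffices to estimate this integral with conditional root mean square error $O(\gamma_0^d)$. Chebyshev's inequality then gives a test for $\gamma$ equal to a large multiple of $\gamma_0$, that is, for $\Delta=Cw^\beta$.

Take $k=d$, and write

$$
\bar l=\max_rl_r,\qquad \delta=d\bar l-|l|,\qquad \sigma=dJ+\frac{\delta}{2d}-|l|.
$$

Our estimator is the sum of $Z_l$ over the finitely many $l$ with $\sigma\ge0$. Since $0\le\bar l-l_r\le\delta$, at most $(1+\delta)^d$ indices share given values of $\delta$ and $|l|$. By Lemma 1, the bias is at most

$$
C\sum_{\delta\ge0}(1+\delta)^d2^{-\beta dJ-\beta\delta/(2d)}\le C\gamma_0^d .
$$

For a retained index, the identity $\bar l=(|l|+\delta)/d$ gives

$$
|l|-\bar l\le(d-1)J-\frac{\delta+\sigma}{2d},\qquad \min_rl_r\ge J-\delta-\sigma .
$$

Each factor in the variance bound of Lemma 1 is at most $v2^{l_r}(1+2^{-l_r}\log N)$. If $\delta+\sigma\le J/2$, the product of the terms in parentheses is bounded. Otherwise it is at most $(1+\log N)^d\le2^{(\delta+\sigma)/(4d)}$. In both cases,

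$$
\operatorname{Var}Z_l\le Chv^d2^{(d-1)J}\,2^{-(\delta+\sigma)/(4d)}.
$$

Finally, $hv^d2^{(d-1)J}=w\{d/(Nwa^2)\}^d=d^d\gamma_0^{2d}$. Summing the standard deviations over $\delta$ and $|l|$ gives $O(\gamma_0^d)$. ∎

#### S2.4 Theorem 2(ii)

If $n>N^{c_3}$ for a constant $c_3>0$, Proposition 1 gives the bound. Otherwise put $m=\lfloor c_2\log N\rfloor$ and $\gamma=\{\log(8Kn)/m\}^2$. With $c_3<c_2$, we have $\gamma\le1$.

Let $\mathsf T_m$ be the Chebyshev polynomial, which Klivans and Servedio (2008) used in a similar way for intersections of halfspaces. Set

$$
Q(u)=\mathsf T_m(1+\gamma-u)^2/\mathsf T_m(1+\gamma)^2 .
$$

Then $Q\ge0$ everywhere and $Q\ge1$ on $[-1,0]$. On $[\gamma,1]$, we have $Q\le4e^{-m\sqrt\gamma}=1/(2Kn)$.

Let $e_r$ be the $r$th elementary symmetric polynomial in $Q(u_1),\dots,Q(u_n)$, with $e_0=1$, and define

$$
P=1+e_{K-1}-2Ke_K .
$$

On $F$, at least $K$ of the $Q(u_j)$ are at least $1$. Hence

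$$
Ke_K=\sum_{|S|=K-1}\ \prod_{i\in S}Q(u_i)\sum_{j\notin S}Q(u_j)\ge e_{K-1}\ge1,
$$

and $P\le0$. If the margin is at least $\gamma$, every set of $K$ indices contains a $j$ with $u_j\ge\gamma$. Then $e_K\le e_{K-1}/(2K)$, and $P\ge1$.

We have $\deg P\le2Km$ and $\|P\|\le C(nC^m)^K$. Proposition 2 applies when $c_2$ and $c_3$ are small. ∎

### S3. Lower Bounds

In each case we construct two priors that give mass $1-o(1)$ to the respective hypotheses. It suffices that the resulting laws of the data have total variation distance at most $(1-\alpha)/2$.

#### S3.1 Reductions and Proposition 1

*Corners.* Say that $\varphi$ has an *$s$-corner* if, after freezing all but $s$ coordinates and changing some signs, it takes one value at $(1,\dots,1)$ and the other value everywhere else. We set $\theta_0=0$ and give the frozen $x_j$ the constant values $\pm L$. For $0<\Delta\le L$, consider the conditions

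$$
(+)\quad\min_{j\le s}x_j(t)\ge\Delta,\qquad\qquad(-)\quad\min_{j\le s}x_j(t)\le-\Delta .
$$

One of them implies $x(t)\in F$, and the other implies $\operatorname{mar}(x(t))\ge\Delta$.

Every property has a 1-corner. Every non-parity has a 2-corner. Indeed, otherwise each two-dimensional face of the cube contains an even number of ones. Whether flipping a coordinate changes $\varphi$ then does not depend on the other coordinates, so $\varphi$ is a parity.

The top-$K$ property has an $s$-corner with $s=\max(K,n-K+1)\ge n/2$. To obtain it, freeze $K-1$ competitors above item $0$, or $n-K$ below it.

*Paths.* Our paths have the form $bf(t/w)$, where $b=c_0w^\beta$ and $f$ has bounded derivatives of orders $0,\dots,\lceil\beta\rceil$. They satisfy (A1) when $c_0$ is small. Put $A^2=Nwb^2$.

Fix $0<\eta\le1/4$ and a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\eta,1-\eta]$. Let $\psi_k(t)=\psi(t/w-k)$ for $k\in\frac12\mathbb Z$. We call $(kw,(k+1)w)$ its *window* and $\{\psi_k=1\}$ its *plateau*. The integer windows are disjoint, and so are the half-integer windows. Together, their plateaus cover the line.

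*A more informative experiment.* In each comparison, let each participant $j$ draw an independent exponential variable of rate $e^{\theta_j(t)}$, and let the smaller draw win. This reproduces the BT model. We reveal all draws, which can only help the test.

We condition on a schedule in which each item has at most $CNw$ comparisons in every interval of length $w$. In every construction $Nw\ge N^c$, so this event has probability $1-o(1)$. Given the scores and the schedule, different items and disjoint windows supply independent data.

Shifting the log-rate of one draw by a complex number $z$, with $|z|\le1/4$, gives a density ratio whose squared modulus has mean

$$
\frac{|e^z|^2}{2\operatorname{Re}e^z-1}=1+\frac{|e^z-1|^2}{2\operatorname{Re}e^z-1}\le e^{C|z|^2}.
$$

Suppose that a bounded number of log-scores depend affinely on a vector $V$ of bounded dimension. Suppose also that the coefficients are $O(b)$ and vanish outside an interval of length $O(w)$. The density $p_V$ of the affected draws is then entire in $V$. If $R\ge1$ and $bR\to0$, multiplying the preceding bound over the draws gives

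$$
\int|p_V|^2/p_{V_0}\le\exp(CA^2R^2) \tag{S.2}
$$

for complex $\|V\|_\infty\le R$ and real $\|V_0\|_\infty\le1$.

**Lower bound in Proposition 1.** Use a 1-corner oriented so that $(+)$ is the alternative, and take $w=h$. Compare $x_1=b$ with $x_1=b(1-2\psi_k)$, where $k$ is uniform over the integer windows inside $[0,1]$. By independence and (S.2), the $\chi^2$ divergence is at most $Che^{CA^2}=ChN^{Cc_0^2}$. This tends to zero for small $c_0$. ∎

For Remark 2, take $b=\Delta$, $w=(\Delta/c_0)^{1/\beta}$, and a single bump whose plateau contains the prespecified time. Then $A\to0$, and the divergence is at most $e^{CA^2}-1\to0$.

#### S3.2 Three Lemmas on Moments

**Lemma 2.** *Let $\mu,\mu'$ be finitely supported probability measures on $[-1,1]^s$ with the same moments of total degree less than $D$. Let $p_V$ be entire in $V$, and a positive density for $V$ in their supports. Suppose that $R\ge2$ and $\int|p_V|^2/p_{V_0}\le\Gamma^2$ for all complex $\|V\|_\infty\le R$ and all $V_0$ in the support of $\mu$. Then the mixtures satisfy*

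$$
\chi^2(p_{\mu'},p_\mu)\le16\,\Gamma^2R^{-2D}.
$$

*Proof.* Expand $p_{\zeta V}=\sum_i\zeta^ip^{(i)}_V$, where $p^{(i)}_V$ is a homogeneous polynomial of degree $i$ in $V$. For $\|V\|_\infty\le1$, Cauchy's formula on $|\zeta|=R$ bounds its norm in $L_2(1/p_{V_0})$ by $\Gamma R^{-i}$. The terms with $i<D$ cancel in $p_{\mu'}-p_\mu$, so this difference has norm at most $4\Gamma R^{-D}$. Conclude with Jensen's inequality, $1/p_\mu\le\int p_{V_0}^{-1}\,\mu(dV_0)$. ∎

**Lemma 3.** *For $0<\gamma\le1$ and $D\ge1$, there are finitely supported probability measures $\mu$ on $[0,1]$ and $\mu'$ on $\{-\gamma\}\cup[0,1]$ with the same moments up to degree $D$ and with $\mu'(\{-\gamma\})\ge e^{-2D\sqrt\gamma}$.*

*Proof.* Interpolate at the $D+1$ extremal points $t_i$ of $\mathsf T_D(1-2t)$ in $[0,1]$. This gives $f(-\gamma)=\sum_i\ell_if(t_i)$ for all polynomials $f$ of degree at most $D$. The $\ell_i$ sum to $1$ and alternate in sign, so

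$$
\sum_i|\ell_i|=\mathsf T_D(1+2\gamma)\le e^{2D\sqrt\gamma}.
$$

The measures $\sum_i(\ell_i)_+\delta_{t_i}$ and $\delta_{-\gamma}+\sum_i(-\ell_i)_+\delta_{t_i}$ therefore have equal moments and a common mass of at most $e^{2D\sqrt\gamma}$. Normalize them. ∎

The next construction is suggested by the moment indeterminacy of the lognormal law (Heyde, 1963).

**Lemma 4.** *For each $D\ge1$, there are finitely supported probability measures $\mu_+,\mu_-$ on $\mathbb R^2$ with the same moments up to degree $D$, under which both coordinates have absolute value in $[100^{-D},1]$. Under $\mu_+$ both coordinates are positive. Under $\mu_-$ at least one is negative.*

*Proof.* For each $i=(i_1,i_2)\in\{0,\dots,D\}^2$, choose signs $\varepsilon(i)$ with $\varepsilon_1(i)^{i_1}\varepsilon_2(i)^{i_2}=1$. For $\mu_+$, always take $(1,1)$. For $\mu_-$, take $(-1,-1)$ if $i_1+i_2$ is even, $(1,-1)$ if only $i_1$ is odd, and $(-1,1)$ if only $i_2$ is odd.

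Place mass $m_i10^{-\|i\|_2^2}$ at $(\varepsilon_1(i)100^{i_1},\varepsilon_2(i)100^{i_2})$. The moment of index $j\in\{0,\dots,D\}^2$ equals $10^{\|j\|_2^2}$ exactly when

$$
\sum_im_i\,\varepsilon_1(i)^{j_1}\varepsilon_2(i)^{j_2}\,10^{-\|i-j\|_2^2}=1 .
$$

This system has the form $(I+E)m=\mathbf 1$. The absolute row sums of $E$ are at most $(\sum_{r\in\mathbb Z}10^{-r^2})^2-1<1/2$. The Neumann series gives a solution with $\|m-\mathbf 1\|_\infty<1$, so all masses are positive. The equation for $j=0$ says that they sum to one.

Both choices of signs thus give probability measures with the same moments. Rescale both coordinates by $100^{-D}$. ∎

#### S3.3 Theorem 1(ii)

Use a 2-corner, and let $D=\lceil\sqrt{\log N}\rceil$. Choose $w$ so that $A=e^{-D}$, that is, $c_0^2Nw^{2\beta+1}=e^{-2D}$.

*Step 1: two random sequences.* Let $z_k=S_kW_k$ for $k\in\mathbb Z$.

Under the prior $\Pi_+$, all pairs $(S_{2k},S_{2k+1})$ and $(W_{2k+1},W_{2k+2})$ are independent with law $\mu_+$.

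Under $\Pi_-$, the $S$-pairs are independent with law $\mu_-$. Given $S$, the $W$-pairs are independent. The pair $(W_{2k+1},W_{2k+2})$ has law $\mu_-$ if $S_{2k+1}$ and $S_{2k+2}$ are both positive, and law $\mu_+$ otherwise.

Under both priors, $100^{-2D}\le|z_k|\le1$. Under $\Pi_+$, every $z_k$ is positive. Under $\Pi_-$, no two consecutive $z_k$ are positive. To see this, note that $S_k<0$ forces $W_k>0$ and hence $z_k<0$. Each pair of indices $(2k,2k+1)$ has a negative $S$. Each pair $(2k+1,2k+2)$ has either a negative $S$, or two positive $S$ and a negative $W$.

*Step 2: smooth paths.* Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$. Put $\Psi(t)=H(t+1)-H(t-1)$ and

$$
x_1(t)=b\sum_{k\text{ even}}z_k\Psi(t/w-k),\qquad x_2(t)=b\sum_{k\text{ odd}}z_k\Psi(t/w-k).
$$

When $|t/w-k|\le1/2$, one coordinate equals $bz_k$. The other is a convex combination of $bz_{k-1}$ and $bz_{k+1}$. Under $\Pi_-$, either $z_k$ is negative or both of its neighbors are.

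Thus $(-)$ holds at every time under $\Pi_-$, and $(+)$ holds at every time under $\Pi_+$, with

$$
\Delta=b\,100^{-2D}\ge N^{-\beta/(2\beta+1)}e^{-C\sqrt{\log N}} .
$$

*Step 3: indistinguishability.* Pass from $\Pi_+$ to $\Pi_-$ in two stages. First change the laws of the $S$-pairs one at a time. Then, given $S$, change the laws of the required $W$-pairs one at a time. Only $O(1/w)$ pairs affect $[0,1]$.

At each change, condition on all other latent variables. The two log-scores are then affine in the pair being changed, with coefficients at most $b$ that vanish outside an interval of length $4w$. Take $R=1/A$, so that $bR=(Nw)^{-1/2}\to0$. By (S.2) and Lemma 2, the change moves the law of the data by at most

$$
CA^D=Ce^{-D^2}\le C/N
$$

in total variation. The total over all changes is $O(1/(Nw))\to0$. ∎

#### S3.4 Theorem 1(i)

After a change of sign, we may assume that the property holds on the positive orthant. For $d=1$, compare $x_1=0$ with $x_1=c_0N^{-1/2}$. Applying (S.2) with $w=1$ and $b=c_0N^{-1/2}$ bounds the divergence by $e^{Cc_0^2}-1$.

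Let $d\ge2$. We claim that, for some $\gamma=\gamma(d)>0$, there are finitely supported laws $\nu_1$ on $[\gamma,1]^d$ and $\nu_0$ on $B=\{V\in[0,1]^d:\prod_jV_j=0\}$ with the same moments of total degree less than $d$.

Suppose not. For every $\gamma$, separating the convex hulls of the two sets of moment vectors gives a polynomial of degree less than $d$ and norm $1$ that is positive on $[\gamma,1]^d$ and negative on $B$. A subsequential limit as $\gamma\to0$ is nonzero, nonnegative on $[0,1]^d$ and nonpositive on $B$. It vanishes on every face $V_j=0$, so it is divisible by $V_1\cdots V_d$. This contradicts its degree, and the claim follows.

Let $w=N^{-1/(2\beta+1-1/d)}$. Since $\beta>1/4$, $Nw$ is a positive power of $N$. Draw independent vectors $V_k$, $k\in\frac12\mathbb Z$, all from $\nu_1$ or all from $\nu_0$, and put

$$
x_j(t)=b\prod_k\{1-(1-V_{kj})\psi_k(t)\}.
$$

At most two factors differ from $1$. Under $\nu_1$, the margin is therefore always at least $b\gamma^2$. Under $\nu_0$, each time lies in a plateau, where some $x_j$ vanishes, so the property never holds.

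Change the laws at the integer indices, given the others, and then at the half-integer indices. In each stage, the $O(1/w)$ windows are conditionally independent. By (S.2) and Lemma 2 with $R=1/A$ and $D=d$, each window has divergence at most $CA^{2d}=Cc_0^{2d}w$.

Since $1+\chi^2$ is multiplicative over independent windows, the total variation distance is at most $2(e^{Cc_0^{2d}}-1)^{1/2}$. This is small for small $c_0$, while $b\gamma^2\asymp w^\beta$. ∎

#### S3.5 Theorem 2

Use an $s$-corner with $s\ge n/2$.

**Part (ii).** Let $w=h$, $D=\lceil C_1\log N\rceil$ and $\gamma=\{\log s/(4D)\}^2$. Then $\gamma\le1$ for large $C_1$. Divide the $s$ competitors into two groups of size at least $s/3$. The first group uses the integer windows, and the second uses the half-integer windows. Put

$$
x_j(t)=b\Big\{\gamma/2+\sum_kV_{jk}\psi_k(t)\Big\},
$$

where the $V_{jk}$ are independent, all with law $\mu$ or all with law $\mu'$ from Lemma 3.

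Under $\mu$, condition $(+)$ holds at all times with $\Delta=b\gamma/2$. Under $\mu'$, each $V_{jk}$ equals $-\gamma$ with probability at least $s^{-1/2}$. The probability that some window has no such competitor is at most $Cw^{-1}e^{-\sqrt s/3}\to0$. Outside this event, $(-)$ holds at all times.

The $O(n/w)$ item-window blocks are independent. By (S.2) and Lemma 2 with $R=2$, each has divergence at most $16N^C4^{-D}$. Their sum tends to zero for large $C_1$. Finally, $\Delta\asymp a(\log n/\log N)^2$.

**Part (i).** Let $w=(\log s/N)^{1/(2\beta+1)}$, take $2\eta<\min(q_0,1-q_1)$, and use only the integer windows. Set

$$
D=\lceil\log N\rceil,\qquad\gamma=(\log N)^{-11/5},\qquad\kappa=s^{-2/3}.
$$

Let $\lambda_k=(V_k+\gamma)/2\in[0,1]$, where the $V_k$ are independent, all with law $\mu$ or all with law $\mu'$ from Lemma 3. Given these, draw independent Bernoulli variables $I_{jk}$ with means $\kappa\lambda_k$, and put

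$$
x_j(t)=b\Big\{1-2\sum_kI_{jk}\psi_k(t)\Big\}.
$$

Take $\Delta=b$. Under $\mu'$, each $\lambda_k$ vanishes with probability at least $e^{-2D\sqrt\gamma}\to1$. Hence $(+)$ holds for a share $1-o_P(1)$ of the time. Under $\mu$, each window has some $I_{jk}=1$ with probability at least $1-e^{-\gamma s^{1/3}/2}\to1$. Hence $(-)$ holds for a share at least $1-2\eta-o_P(1)$. For either orientation of the corner, one prior concentrates on $H_0$ and the other on $H_1$.

In a given window, let $f_j$ and $g_j$ be the densities of item $j$'s draws when $I_{jk}=0$ and $I_{jk}=1$. By (S.2), $\chi^2(g_j,f_j)\le e^{CA^2}\le s^{1/3}$ for small $c_0$. The density of the window given $\lambda$ is

$$
p_\lambda=\prod_{j\le s}\{f_j+\kappa\lambda(g_j-f_j)\}.
$$

For $\lambda_0\in[0,1]$, the $j$th factor of $p_{\lambda_0}$ is at least $f_j/2$. For complex $|\lambda|\le2$, it follows that

$$
\int|p_\lambda|^2/p_{\lambda_0}\le\big(1+2\kappa^2|\lambda-\lambda_0|^2s^{1/3}\big)^s\le e^{18}.
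$$

The two laws of $\lambda_k$ have the same moments up to degree $D$. Lemma 2 therefore bounds the divergence in each window by $C4^{-D}$. The windows are independent and $4^{-D}/w\to0$, so the total variation distance tends to zero. Since $\Delta\asymp(\log n/N)^{\beta/(2\beta+1)}$, the proof is complete. ∎

## References

Beigel, R., N. Reingold, and D. Spielman (1995). PP is closed under intersection. *Journal of Computer and System Sciences 50*, 191–202.

Bong, H., W. Li, S. Shrotriya, and A. Rinaldo (2020). Nonparametric estimation in the dynamic Bradley-Terry model. In *AISTATS*, pp. 3317–3326.

Bradley, R. A. and M. E. Terry (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika 39*, 324–345.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*, 1012–1041.

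Fan, J., Z. Lou, W. Wang, and M. Yu (2024). Ranking inferences based on the top choice of multiway comparisons. *Journal of the American Statistical Association*. arXiv:2211.11957.

Han, Y., J. Jiao, and R. Mukherjee (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields 177*, 1243–1294.

Heyde, C. C. (1963). On a property of the lognormal distribution. *Journal of the Royal Statistical Society, Series B 25*, 392–393.

Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics 30*, 498–527.

Karlé, E. and H. Tyagi (2023). Dynamic ranking with the BTL model: A nearest neighbor based rank centrality method. *Journal of Machine Learning Research 24*(269), 1–57.

Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics 24*, 485–507.

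Klivans, A. R. and R. A. Servedio (2008). Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences 74*, 35–48.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Li, W., D. Wang, and A. Rinaldo (2022). Detecting abrupt changes in sequential pairwise comparison data. arXiv:2205.12431.

Liu, Y., E. X. Fang, and J. Lu (2023). Lagrangian inference for ranking problems. *Operations Research 71*, 202–223.

Lu, N., J. Shi, and X.-Y. Tian (2025). Preference-based dynamic ranking structure recognition. arXiv:2509.24493.

Lu, N., J. Shi, X.-Y. Tian, and K. Song (in press). Tests on dynamic ranking. *Statistica Sinica*. DOI: 10.5705/ss.202024.0153.

Minsky, M. and S. Papert (1969). *Perceptrons*. MIT Press.

Mogstad, M., J. P. Romano, A. M. Shaikh, and D. Wilhelm (2024). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Review of Economic Studies 91*, 476–518.

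Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal 11*, 11–14.

Sherstov, A. A. (2013). The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing 42*, 2329–2374.

Tian, X., J. Shi, X. Shen, and K. Song (2024). A spectral approach for the dynamic Bradley-Terry model. *Stat 13*, e722.
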